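\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}

\begin{document}
\title{Three samples per individual identify non-resonant population laws in bolus compartment models of every size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study populations in which each individual's concentration curve is a positive sum of $d$ decaying exponentials, as in mammillary compartment models with bolus input. The $2d$ parameters vary between individuals according to an unknown law. Recovering one individual requires at least $2d$ samples. We prove that three randomly timed samples per individual determine the population law, for every $d$, among all laws with non-resonant rates and finite concentration moments. Every law with a density is non-resonant, and $d$ may be unknown and random. The number three is optimal: for all sufficiently large $d$, two different densities in this class have the same two-time marginals. For non-resonant laws on a compact parameter set with Lipschitz dependence on covariates, we deduce posterior consistency, without rates, from three noisy samples per individual, or from a single sample taken after three doses of random size and timing.
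\end{abstract}

\section{Introduction}

Population pharmacokinetics rests on the premise that a few measurements from each of many patients can replace many measurements from each of a few. The patients share a parametrised ordinary differential equation (ODE), but each has their own parameter vector. The object of interest is the law of this vector given covariates such as age and weight.

The standard example is the mammillary model with $d$ compartments. After a unit dose into the central compartment, the concentrations satisfy
\begin{equation}\label{eq:ode}
\begin{aligned}
V_1\dot s_1&=-CL\,s_1+\textstyle\sum_{j=2}^dQ_j(s_j-s_1),& V_1s_1(0)&=1,\\
V_j\dot s_j&=Q_j(s_1-s_j),& s_j(0)&=0,\qquad j=2,\dots,d,
\end{aligned}
\end{equation}
with positive clearance $CL$, volumes $V_j$ and flows $Q_j$. Only $y=s_1$ can be measured, and
\begin{equation}\label{eq:y}
y(t)=y(t,p)=\sum_{j=1}^d a_je^{-\lambda_jt},\qquad p=(a,\lambda),
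\end{equation}
with positive amplitudes $a_j$ and rates $\lambda_j$.

Lie \cite{Lie} studies the case in which $p$ is a deterministic function of the covariates, called the covariate-to-parameter map (CPM). The posterior contraction and Bernstein--von Mises theorems of that paper require at least $2d$ samples per individual. Its conclusion asks whether this number can be lowered, since some patients can give only one blood sample. In practice there is a further difficulty: patients with the same covariates have different parameters. With fewer than $2d$ samples no patient's parameters can be recovered, even without noise, and it is unclear whether their law can be.

Our aim is to find how many samples per individual this law requires. A dimension count suggests that the answer grows with $d$. The joint density of $k$ samples, at variable times, is a function of $2k$ variables, while the unknown density is a function of $2d$ variables. We show that this count is misleading.

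\paragraph{Outline} Section~\ref{sec:three} proves identifiability from three samples. Section~\ref{sec:two} constructs laws that two samples cannot distinguish. Section~\ref{sec:bayes} treats the Bayesian inverse problem with covariates and noise, and Section~\ref{sec:app} applies the results to \eqref{eq:ode}. Section~\ref{sec:concl} describes what is not settled here.

\paragraph{Contributions} We work with laws under which the concentrations have finite moments and the rates satisfy no affine relation over $\mathbb Q$. The second condition holds for every law with a density. Theorem~\ref{thm:three} states that three randomly timed samples identify such a law, whatever the number of compartments. Theorem~\ref{thm:two} states that two samples do not, once $d$ exceeds an absolute constant. In this class, \emph{three is therefore the least number of samples that works for every $d$}. Without the condition on the rates, no number independent of $d$ works (Proposition~\ref{prop:obstr}).

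For a compact parameter set and Lipschitz dependence on the covariates, Theorem~\ref{thm:post} gives consistency of the posterior and of the maximum likelihood estimator. It also covers a design with one blood sample per patient, taken after three randomised doses.

\subsection{Related work}

Bounds on the number of measurements that identify a single parameter vector grow linearly with its dimension \cite{Sontag,Alberti}. Nonparametric estimation of the population law in pharmacokinetics goes back to Mallet \cite{Mallet}; see \cite{Tatarinova} for maximum likelihood and Dirichlet process methods. Chafa\"i and Loubes \cite[Theorem 1.2]{CL} prove consistency of maximum likelihood under random sampling times, with identifiability as a hypothesis that they describe as difficult to check. Identifiability in parametric mixed-effects models is discussed in \cite{LA}.

For $d=1$, the logarithm of \eqref{eq:y} is a linear regression with random coefficients \cite{BH}. For known, non-random rates, one obtains the ensemble observability problem \cite{Zeng}, which is governed by the sharp Cram\'er--Wold theorem \cite{CFR}. The closest results known to us concern Aldous's question of whether the laws of the partial sums determine an exchangeable sequence \cite{EZ,Lin}. For nonnegative sequences, this asks whether one-time marginals determine a random Laplace transform. Lin \cite{Lin} proves uniqueness for a fixed, rationally independent set of values, and non-uniqueness for an arithmetic progression. The use of rational independence to separate multinomial terms comes from this line of work. It does not suffice for random rates, because different terms then have overlapping spectra.

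Le et al.\ \cite{Le} derive non-identifiability of mixtures from differential equations satisfied by the kernel. That is the mechanism of our elementary Proposition~\ref{prop:obstr}. Theorem~\ref{thm:two} instead uses weighted integral formulas in several complex variables \cite{BA,Andersson}, the Tur\'an--Nazarov inequality \cite{Nazarov}, and an iteration on shrinking domains of the kind familiar from KAM theory.

\subsection{Notation}

Let $\PP_d=\{(a,\lambda)\in(0,\infty)^{2d}:\lambda_1<\dots<\lambda_d\}$, and let $\PP$ be the disjoint union of the $\PP_d$, $d\in\N$. A law is a Borel probability measure. For a finite signed measure $\mu$ on $\PP$ and $t\in(0,\infty)^k$, the marginal $\mu^t$ is the image of $\mu$ under $p\mapsto(y(t_1,p),\dots,y(t_k,p))$. We use multi-index notation and the bilinear pairing $\ang{m,\lambda}=\sum_jm_j\lambda_j$. The relation $A\lesssim B$ means $A\le CB$. The positive constants $c,C$ may change from line to line.

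\section{Identification from three samples}\label{sec:three}

\begin{definition}
A vector $p\in\PP_d$ is \emph{non-resonant} if $\ang{m,\lambda}\ne0$ for every $m\in\Z^d\setminus\{0\}$ with $\sum_jm_j=0$. A law $\mu$ on $\PP$ is \emph{non-resonant} if $\mu$-almost every $p$ is. It is \emph{admissible} if, in addition, $\int y(t)^n\rd\mu<\infty$ for all $t>0$ and $n\in\N$.
\end{definition}

The resonant vectors lie in countably many hyperplanes, and there are none if $d\le2$. An admissible law need not have a density or be determined by its moments.

\begin{theorem}[Three samples suffice]\label{thm:three}
Let $\mathcal T\subset(0,\infty)^3$ have positive Lebesgue measure. Let $\mu,\tilde\mu$ be laws on $\PP$ such that $\mu$ is admissible and $\mu^t=\tilde\mu^t$ for all $t\in\mathcal T$. Then $\mu=\tilde\mu$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\tilde\mu$ is non-resonant;
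\item[(ii)] $\mu$ has compact support in $\PP_d$, and $\tilde\mu$ is an arbitrary law on $\PP_1\cup\dots\cup\PP_d$.
\end{enumerate}
\end{theorem}

The proof continues two of the times to complex values and moves them in opposite imaginary directions at rationally related speeds. Averaging leaves a few multinomial terms, which we separate by varying the ratio of the speeds. This reveals the summands of \eqref{eq:y} at one time, jointly with the remaining sample. A second averaging then recovers the full law.

After shrinking $\mathcal T$ and permuting coordinates, we may assume that $\mathcal T$ is compact and that $t_0<\min(t_1,t_2)$ for $(t_0,t_1,t_2)\in\mathcal T$. Let $I$ be the set of $t_0$ whose section of $\mathcal T$ has positive area. Then $I$ has positive measure. Put $\nu=\mu-\tilde\mu$. For $t_0\in I$, bounded Borel $\phi$ and $n_1,n_2\in\N_0$,
\begin{equation}\label{eq:cont}
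\int\phi(y(t_0))\Bigl(\frac{y(t_0+u_1)}{y(t_0)}\Bigr)^{n_1}\Bigl(\frac{y(t_0+u_2)}{y(t_0)}\Bigr)^{n_2}\rd\nu=0,\qquad \Re u_1,\Re u_2\ge0.
\end{equation}
Indeed, the ratios have modulus at most one. The integral is thus continuous on this set and holomorphic in its interior, and it vanishes on a subset of $(0,\infty)^2$ of positive area.

For a partition $\pi=(r_1,\dots,r_\ell)$ of $R\in\N$, write $c_\pi(q)=(qR)!/\prod_j(qr_j)!$. The next lemma is proved in Appendix~\ref{sec:aux}.

\begin{lemma}\label{lem:multi}
For each $R\in\N$ there is an infinite arithmetic progression of positive integers $n$ with the following property. If numbers $F_\pi$, indexed by the partitions of $R$, satisfy $\sum_\pi c_\pi(q)c_\pi(n-q)F_\pi=0$ for all $0<q<n$ coprime to $n$, then every $F_\pi$ is zero.
\end{lemma}

\begin{lemma}\label{lem:summands}
In case (i), let $t_0\in I$ and $t>t_0$. Then the image of $\nu$ under $p\mapsto(y(t_0),\{a_je^{-\lambda_jt}\}_j)$ is zero, where $\{\cdot\}_j$ denotes a multiset.
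\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:summands}]
Put $X_j=a_je^{-\lambda_jt}/y(t_0)$, so that $\sum_jX_j\le1$. Fix $R\in\N$ and coprime $q,q'\in\N$. By \eqref{eq:cont}, for all $\tau\in\R$,
\[
\int\phi(y(t_0))\Bigl(\sum_jX_je^{-iq'\tau\lambda_j}\Bigr)^{qR}\Bigl(\sum_jX_je^{iq\tau\lambda_j}\Bigr)^{q'R}\rd\nu=0.
\]
Expand the two powers using multi-indices with $|m|=qR$ and $|m'|=q'R$. The corresponding term has frequency $\ang{qm'-q'm,\lambda}$ in $\tau$. The entries of $qm'-q'm$ sum to zero. For non-resonant $p$, the frequency therefore vanishes exactly when $m=qr$ and $m'=q'r$ for some $r$ with $|r|=R$. Averaging over $\tau\in[-L,L]$ and letting $L\to\infty$ gives, by dominated convergence,
\[
\sum_\pi c_\pi(q)c_\pi(q')F_\pi(q+q')=0,\qquad F_\pi(z)=\int\phi(y(t_0))\,\mathsf m_\pi(X_1^z,X_2^z,\dots)\rd\nu.
\]
Here $\mathsf m_\pi$ is the monomial symmetric function of $\pi$, and $|\mathsf m_\pi(X_1^z,X_2^z,\dots)|\le1$ for $\Re z\ge1$. So $F_\pi$ is bounded and continuous on this half-plane, and holomorphic in its interior. By Lemma~\ref{lem:multi} it vanishes on an infinite arithmetic progression. Such a zero set violates the Blaschke condition, so $F_\pi\equiv0$. In particular $F_\pi(1)=0$.

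Every product of the power sums $\sum_jX_j^k\in[0,1]$ is a linear combination of the $\mathsf m_\pi(X)$, with coefficients independent of $d$. Hence all mixed moments of the power sums vanish under $\phi(y(t_0))\nu$. The total mass vanishes by \eqref{eq:cont}. By the Stone--Weierstrass theorem, the image of $\phi(y(t_0))\nu$ under the sequence of power sums is zero. This sequence is an injective Borel function of the finite multiset $\{X_j\}_j$ of positive numbers. As $\phi$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(i) Choose $t_*\in I$ such that $I\cap(t_*,\infty)$ has positive measure. Since $y(t_*)$ has the same law under $\mu$ and $\tilde\mu$, all its moments are finite under $|\nu|$. Fix $d$ and put $b_j=\log a_j-\lambda_jt_*$. Let $\nu_d$ be the image of $\nu|_{\PP_d}$ under $(b,\lambda)$, averaged over permutations of the index $j$. It suffices to show that $\nu_d=0$.

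For all large $t$, all $\eta\in\R^d$ and all $n\in\N$, Lemma~\ref{lem:summands} gives
\[
\int\Bigl(\sum_je^{b_j-u\lambda_j}\Bigr)^ne^{i\ang{\eta,b-t\lambda}}\rd\nu_d=0
\]
whenever $u>0$ and $t_*+u\in I$. By analytic continuation and continuity, this holds for $\Re u\ge0$. Fix $m\in\N_0^d$ with $|m|=n$, $\kappa\in\R\setminus\{0\}$ and $\xi\in\R^d$. The choice $u=i\kappa t$, $\eta=-\kappa m-\xi/t$ gives
\[
\sum_{|m'|=n}\frac{n!}{m'!}\int e^{\ang{m'-i\kappa m,b}+i\ang{\xi,\lambda}}\,e^{i\kappa t\ang{m-m',\lambda}}\,e^{-i\ang{\xi,b}/t}\rd\nu_d=0.
\]
Average over $t\in[L,2L]$ and let $L\to\infty$. By non-resonance and dominated convergence only $m'=m$ remains:
\[
\int e^{(1-i\kappa)\ang{m,b}+i\ang{\xi,\lambda}}\rd\nu_d=0.
\]
By uniqueness of Fourier transforms, the image of $e^{\ang{m,b}}\nu_d$ under $(\ang{m,b},\lambda)$ is zero. Hence so is the image of $\nu_d$. Thus $z\mapsto\int e^{\ang{z,b}+i\ang{\xi,\lambda}}\rd\nu_d$ vanishes at all $z$ with positive rational entries. It is holomorphic where all $\Re z_j>0$ and continuous up to the boundary, so it vanishes on $i\R^d$. Therefore $\nu_d=0$.

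(ii) We show that $\tilde\mu$ is non-resonant. Fix $t_0\in I$, put $w_j=a_je^{-\lambda_jt_0}/y(t_0)$, and let
\[
\gamma_n(p)=\lim_{L\to\infty}\frac1{2L}\int_{-L}^L\Bigl|\sum_jw_je^{-i\tau\lambda_j}\Bigr|^{2n}\rd\tau.
\]
By \eqref{eq:cont}, $\int\gamma_n\rd\mu=\int\gamma_n\rd\tilde\mu$. Expanding the power shows that $\gamma_n(p)$ is the probability that two independent $n$-step random walks with step law $\sum_jw_j\delta_{\lambda_j}$ end at the same point.

For non-resonant $p\in\PP_d$, it also equals the mean of $|w_1+\sum_{j\ge2}w_je^{i\theta_j}|^{2n}$ over $\theta\in[-\pi,\pi]^{d-1}$. On the support of $\mu$ the $w_j$ are bounded below, so
\[
\Bigl|w_1+\sum_{j\ge2}w_je^{i\theta_j}\Bigr|^2\le1-2w_1\sum_{j\ge2}w_j(1-\cos\theta_j)\le e^{-c|\theta|^2}.
\]
Hence $\int\gamma_n\rd\mu\lesssim n^{-(d-1)/2}$.

If $p\in\PP_1\cup\dots\cup\PP_d$ is resonant, the differences $\lambda_j-\lambda_1$ generate a group isomorphic to $\Z^r$ with $r\le d-2$. By Chebyshev's inequality in $\Z^r$, the endpoint of the walk lies in a set of $O(n^{r/2})$ points with probability at least $1/2$. The Cauchy--Schwarz inequality gives $\liminf_nn^{(d-2)/2}\gamma_n(p)>0$. By Fatou's lemma, such $p$ form a $\tilde\mu$-null set. Now apply (i).
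\end{proof}

One sample does not suffice, and non-resonance cannot be omitted. The proof of this is in Appendix~\ref{sec:aux}.

\begin{proposition}\label{prop:obstr}
If $d\ge2$, there are two different compactly supported densities on $\PP_d$ with the same one-time marginals. If $d\ge2k+1$, there are two different compactly supported laws on $\PP_d$, both with $\lambda=(1,\dots,d)$, with the same $k$-time marginals.
\end{proposition}

\section{Non-identifiability from two samples}\label{sec:two}

\begin{theorem}[Two samples do not suffice]\label{thm:two}
There is $d_0\in\N$ such that, for every $d\ge d_0$, there are mutually singular laws $\mu,\tilde\mu$ on $\PP_d$ with $\mu^t=\tilde\mu^t$ for all $t\in(0,\infty)^2$. Both have Lebesgue densities. Under both, the rates lie in $[1,2]$ and $\exp(\frac14\sum_ja_j)$ is integrable.
\end{theorem}

These laws are admissible. To construct them, we regard the Laplace transforms of the two-time marginals as one holomorphic function of four variables. We show that every function in a certain Banach space comes from a signed density under which some amplitude is less than one. We then apply this to the transform of a signed density under which all amplitudes are at least one.

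We use rates in $J=[0,1]$ and shift them at the end. For $\zeta=(v,t)\in\C^2\times\C^2$, let $g=g_\zeta:J\to\C$ solve
\[
(\partial+t_1)(\partial+t_2)g=0,\qquad (g(0),\dot g(0))=v.
\]
If $t_1\ne t_2$, then $g(\lambda)=z_1e^{-t_1\lambda}+z_2e^{-t_2\lambda}$ for some $z\in\C^2$, and
\begin{equation}\label{eq:dual}
\textstyle\sum_ja_jg(\lambda_j)=z_1y(t_1)+z_2y(t_2).
\end{equation}
Put $\varrho(s)=\max(1,e^{-\Re s})$ for $s\in\C$, and $\varrho(t)=\varrho(t_1)\varrho(t_2)$. For $\beta\in[\frac14,\frac12]$, define
\begin{gather*}
\Omega_\beta=\{\zeta:\min_J\Re g>-\beta\},\qquad \omega=\omega(\zeta)=2+|t|^2+\int_J|g|^2,\\
W(\zeta)=-(v_2+t_1v_1)(v_2+t_2v_1)=z_1z_2(t_1-t_2)^2.
\end{gather*}
The sublevel sets of $\omega$ are compact. On an interval of length $1/(1+|t|)$, the rescaled equation for $g$ has bounded coefficients. Equivalence of norms on its solution space gives
\begin{equation}\label{eq:sup}
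\norm g_\infty^2\lesssim(1+|t|)\int_J|g|^2,\qquad \norm g_\infty\lesssim\omega,\qquad\norm{\dot g}_\infty\lesssim\omega^2.
\end{equation}

Let $L_\beta^n$ be the space of complex functions $f$ on $((0,\infty)\times J)^n$ with $\norm f_\beta=\int e^{\beta\sum_j a_j}|f|<\infty$; for $n=0$ these are constants. The transform
\[
\hat f(\zeta)=\int\exp\Bigl(-\sum_{j=1}^na_jg(\lambda_j)\Bigr)f(a,\lambda)\rd a\rd\lambda
\]
is holomorphic on $\Omega_\beta$ and bounded there by $\norm f_\beta$. It takes tensor products to products. Let $Y_\beta$ be the space of holomorphic functions $F$ on $\Omega_\beta$ that are symmetric in $(t_1,t_2)$ and satisfy
\[
\norm F_{Y_\beta}=\sup_{\Omega_\beta}\ \omega^M|F|/\varrho(t)<\infty.
\]
The integer $M$, and a second integer $N$, will be fixed later. In this section, implied constants may depend on $M$ and $N$ but on no other parameter.

We next define functions of $\zeta$ that are localised near a point $\xi=(v',\tau)\in\C^4$. Write $\gamma=g_\xi$ and $\omega_\xi=\omega(\xi)$. Fix a probability density $k_0\in C_c^\infty(-1,1)$ with $|k_0^{(n)}|\le C^{n+1}n!^2$ for all $n$. Let $\mathcal K$ consist of $k_0(u)$, $uk_0(u)$ and their first derivatives. For $l=1,2$ and $k_l\in\mathcal K$, set
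\[
h=\frac1{8\omega_\xi},\qquad c_l=\frac12-\frac{\Re\tau_l}{2\sqrt{1+(\Re\tau_l)^2}},\qquad \kappa_l(\lambda)=\varrho(\tau_l)e^{\tau_l\lambda}k_l\Bigl(\frac{\lambda-c_l}h\Bigr).
\]
The interval $[c_l-h,c_l+h]$ is contained in $[h,1-h]$. It lies within $1/(1+(\Re\tau_l)^2)$ of $0$ if $\Re\tau_l\ge0$, and of $1$ otherwise. Thus $\varrho(\tau_l)|e^{\tau_l\lambda}|\le2$ on it. Integrating by parts $n$ times and optimising over $n$, we find that $\tilde\kappa_l(s)=\int\kappa_l(\lambda)e^{-s\lambda}\rd\lambda$ satisfies
\begin{equation}\label{eq:gevrey}
|\tilde\kappa_l(s)|\lesssim\varrho(s)\exp\bigl(-c(h|s-\tau_l|)^{1/2}\bigr),\qquad s\in\C.
\end{equation}
Let $R$ be a fixed multiple of $\omega_\xi$ with $R\ge1+\norm\gamma_\infty$. Put $h_*=h/N$, $\rho_0(\lambda)=(2/h_*)k_0(2\lambda/h_*-1)$, $\rho_1(\lambda)=\rho_0(1-\lambda)$, and
\begin{equation}\label{eq:P}
P_i(\zeta)=\int_J\rho_i(\lambda)\frac{R+\gamma(\lambda)}{R+g(\lambda)}\rd\lambda,\qquad i=0,1.
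\end{equation}
Since $1/(R+g)=\int_0^\infty e^{-ag}e^{-aR}\rd a$, each $P_i$ is the transform of an element of $L^1_{1/2}$ of norm at most $4$.

\begin{definition}
A \emph{$\beta$-atom at $\xi$} is a function on $\Omega_\beta$ of the form
\begin{gather*}
A=\bigl[\tilde\kappa_1(t_1)\tilde\kappa_2(t_2)+\tilde\kappa_1(t_2)\tilde\kappa_2(t_1)\bigr](P_0P_1)^NG,\\
G(\zeta)=\int_{J^m}g(u_1)\cdots g(u_m)\hat f_u(\zeta)\rd u,
\end{gather*}
where $0\le m\le2$, $0\le n\le12$, $f_u\in L^n_\beta$ and $\int\norm{f_u}_\beta\rd u\le1$.
\end{definition}

Let $V$ be the measure on $\C^4$ given by Lebesgue measure in $\tau$ and, for fixed $\tau$, by the Lebesgue measure in $v'$ associated with the Hermitian norm $\norm\gamma_{L^2(J)}$. Then $\int\omega_\xi^{-5}\rd V<\infty$.

\begin{lemma}[Decomposition into atoms]\label{lem:decomp}
There is an integer $C_1$, independent of $M$ and $N$, such that the following holds if $M\ge C_1+5$. Let $\frac14\le\beta<\beta'\le\frac12$ and $\Delta=\beta'-\beta$. There are finitely many $\beta$-atoms $A_{j,\xi}$ at $\xi$ and coefficients $\alpha_j(\xi)$, measurable in $\xi$, such that $\sum_j|\alpha_j(\xi)|\lesssim(\omega_\xi/\Delta)^{C_1}$ and
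\[
F(\zeta)=\int_{\Omega_{\beta'}}\frac{F(\xi)}{\varrho(\tau)}\sum_j\alpha_j(\xi)A_{j,\xi}(\zeta)\rd V(\xi),\qquad F\in Y_{\beta'},\ \zeta\in\Omega_\beta.
\]
\end{lemma}

We use the following formula from \cite{Andersson}. Fix $\zeta$. On forms in $\xi$, let $\delta$ be interior multiplication by $2\pi i\sum_j(\xi_j-\zeta_j)\partial/\partial\xi_j$, and let $\nabla=\delta-\db$. A \emph{weight} is a smooth form $w=w_{0,0}+\dots+w_{4,4}$, indexed by bidegree, with $\nabla w=0$ and $w_{0,0}(\zeta)=1$. If a weight has compact support in an open set on which $F$ is holomorphic, then
\begin{equation}\label{eq:andersson}
F(\zeta)=\int Fw_{4,4}.
\end{equation}
Products of weights are weights, and so is $1+\nabla Q=(1+\delta Q)-\db Q$ for every smooth $(1,0)$-form $Q$.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Fix $\zeta\in\Omega_\beta$. Call a quantity \emph{moderate} if it is $\lesssim(\omega_\xi/\Delta)^C$ with an absolute exponent $C$.

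\emph{Step 1: the weight.} With $D=(\partial+\tau_1)(\partial+\tau_2)$, we have
\[
D(\gamma-g)=-(\tau_1-t_1)(\partial+\tau_2)g-(\tau_2-t_2)(\partial+t_1)g.
\]
Let $H_1,H_2$ solve $DH_1=-(\partial+\tau_2)g$ and $DH_2=-(\partial+t_1)g$ with zero initial data. The forms
\[
T_l=\frac{\mathrm d\tau_l}{2\pi i},\qquad H(\lambda)=\frac1{2\pi i}\sum_{j=1}^2\frac{\partial\gamma(\lambda)}{\partial v'_j}\,\mathrm dv_j'+\sum_{l=1}^2H_l(\lambda)T_l
\]
are holomorphic in $\xi$, with $\delta T_l=\tau_l-t_l$ and $\delta H=\gamma-g$.

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. With a large absolute constant $C'$, put
\[
\eta_0(\lambda)=\vartheta\Bigl(\frac{-\Re\gamma(\lambda)-\beta}\Delta\Bigr),\qquad E=\int_J\eta_0,\qquad \chi=1-\vartheta\Bigl(\frac{C'\omega_\xi^2E}\Delta\Bigr),\qquad\eta=\frac{1-\chi}E\,\eta_0.
\]
These are smooth in $\xi$, because $\vartheta(s)/s$ is smooth. If $\min\Re\gamma\le-\beta-5\Delta/6$, then $E\gtrsim\Delta/\omega_\xi^2$ by \eqref{eq:sup}, and so $\chi=0$. Hence $\chi$ has support in $\Omega_{\beta'}$. On the support of $\eta$ we have $\Re\gamma(\lambda)\le-\beta-\Delta/3$, so there
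\begin{equation}\label{eq:cauchy}
\frac1{g(\lambda)-\gamma(\lambda)}=\int_0^\infty e^{-ag(\lambda)}e^{a\gamma(\lambda)}\rd a,\qquad\int_0^\infty e^{\beta a}|e^{a\gamma(\lambda)}|\rd a\le\frac3\Delta.
\end{equation}
Let $p_l=h^{-1}\int k_0((\lambda-c_l)/h)e^{\lambda(\tau_l-t_l)}\rd\lambda$, and define the smooth forms
\[
Q_*=\int_J\frac{\eta H}{g-\gamma}\rd\lambda,\qquad Q_i=\int_J\frac{\rho_iH}{R+g}\rd\lambda,\qquad Q_l'=\frac{p_l-1}{\tau_l-t_l}\,T_l.
\]
Then $1+\delta Q_*=\chi$, $1+\delta Q_i=P_i$ and $1+\delta Q_l'=p_l$. Our weight is
\[
w=(\chi-\db Q_*)^5\wedge(P_0-\db Q_0)^{N+4}\wedge(P_1-\db Q_1)^{N+4}\wedge(p_1-\db Q_1')\wedge(p_2-\db Q_2').
\]
Each nonzero term has at most four differentiated factors, so it contains the factor $\chi(P_0P_1)^N$.

\emph{Step 2: the top component.} In $\db Q_*$ the derivative falls only on $\eta$, and in $\db Q_i$ only on $\rho_i$ and $R$. With $u=(\lambda-c_l)/h$, integration by parts gives
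\[
\db Q_l'=h^{-1}\int k_0(u)\,(\db c_l+u\,\db h)\,e^{\lambda(\tau_l-t_l)}\rd\lambda\wedge T_l.
\]
Thus every term of $w$ contains exactly one factor $\tilde\kappa_l(t_l)/\varrho(\tau_l)$ for each $l$, with $k_l\in\{k_0,uk_0\}$.

Let $K_l$ be the right inverse of $\partial+\tau_l$ obtained by integrating from $0$ if $\Re\tau_l\ge0$, and from $1$ otherwise. Its integral kernel is bounded by one. Call a $(1,0)$-vector $X$ at $\xi$ vertical if $X\tau=0$. For such vectors, $X\gamma$ ranges over the kernel of $D$. Choose vertical $X_1,X_2$, measurably in $\xi$, such that $X_1\gamma,X_2\gamma$ are orthonormal in $L^2(J)$. Differentiating $D\gamma=0$ shows that there are $X_3,X_4$ such that $X_{2+l}\tau$ is the $l$-th unit vector and $X_{2+l}\gamma=-K_l\gamma$. Up to a numerical constant, $V$ is the volume form of this frame. By \eqref{eq:sup}, all $\norm{X_j\gamma}_\infty$ are moderate. Hence $\eta,\rho_i,R,c_l,h$ and their derivatives along the $\bar X_j$ are moderate.

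It remains to evaluate a product of four forms $H(\lambda)$ or $T_l$ on $(X_1,\dots,X_4)$. This determinant is unchanged when we add vertical vectors to $X_3$ and $X_4$. By doing so, we can arrange that
\[
2\pi iH(X_3)=-K_1g,\qquad 2\pi iH(X_4)=-K_2g-(t_1-\tau_1)K_2K_1g,
\]
since the right-hand sides solve the same differential equations as $H_1$ and $H_2$. Moreover, $2\pi iH(X_j)=X_j\gamma$ for $j=1,2$. Each term of the determinant is therefore a moderate coefficient times at most two integrals of $g$ against bounded kernels, and at most one factor $t_1-\tau_1$. The last factor is absorbed into $\tilde\kappa_1(t_1)$ by an integration by parts, which replaces $k_1$ by $k_1'/h$.

Apart from $(P_0P_1)^N$, a term has at most $4+4+4$ variables $\lambda$ coming from $Q_*$, $P_i$ and $Q_i$. Each carries a factor $(g-\gamma)^{-1}$, $(R+g)^{-1}$ or $(R+g)^{-2}$. By \eqref{eq:cauchy} and its analogue for $R+g$, these are Laplace transforms with moderate norms. Thus $\varrho(\tau)w_{4,4}/\mathrm dV$ is a finite sum of moderate multiples of functions $\tilde\kappa_1(t_1)\tilde\kappa_2(t_2)(P_0P_1)^NG$. The coefficients, and the data defining $\kappa_l$ and $G$, do not depend on $\zeta$.

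\emph{Step 3: cutting off at infinity.} Let $U=\sum_l\overline{(\tau_l-t_l)}T_l+\int_J\overline{(\gamma-g)}H\rd\lambda$, so that $\delta U=|\tau-t|^2+\int_J|\gamma-g|^2$. For large $r$ we have $\delta U\ge1$ where $\omega_\xi\ge r/3$. Put $Q^r=-\vartheta(\omega_\xi/r)U/\delta U$. The weight $w\wedge(1+\nabla Q^r)^5$ has compact support in $\Omega_{\beta'}$ and equals $w$ where $\omega_\xi<r/3$. Evaluating in the frame of Step 2, its top component is bounded by a moderate multiple of $\mathrm dV/\varrho(\tau)$, times a constant that depends on $\zeta$ but not on $r$. Let $C_1$ exceed all the exponents that have occurred. Dominated convergence as $r\to\infty$ gives \eqref{eq:andersson} for $w$. Finally, average this identity over the exchange of $t_1$ and $t_2$, which changes neither $F$ nor $g$.
\end{proof}

The factors $g(u_i)$ in an atom correspond to derivatives of point masses at amplitude zero. The next lemma replaces them by densities, with an error that is small uniformly in the complex times. From now on,
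\[
M=C_1+1605,\qquad N=100(M+4),\qquad d_0=2N+16.
\]

\begin{lemma}[Approximation of atoms]\label{lem:approx}
Let $A$ be a $\beta$-atom at $\xi$ and $0<\eps\le\omega_\xi^{-400}$. There are $A_\eps\in Y_\beta$ and $f\in L^{d_0}_\beta$ such that $f=0$ on $\{\min_ja_j\ge1\}$ and
\[
\hat f=WA_\eps,\qquad\norm f_\beta\lesssim\eps^{-4},\qquad\norm{A-A_\eps}_{Y_\beta}\lesssim\eps.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
\emph{Step 1: the construction.} Direct calculation gives
\[
\dot g(u_1)g(u_2)-g(u_1)\dot g(u_2)=WS(u),\qquad S(u)=\int_{u_2}^{u_1}e^{-t_1s-t_2(u_1+u_2-s)}\rd s.
\]
The function $S$ is symmetric in $t$, and $(\partial_1-\partial_2)S=e^{-t_1u_1-t_2u_2}+e^{-t_2u_1-t_1u_2}$. The square bracket in the definition of $A$ therefore equals $\int_{J^2}\kappa S$, where $\kappa=(\partial_2-\partial_1)(\kappa_1\otimes\kappa_2)$. Since $|\tau|\le1/h$, the $L^1$ norms of $\kappa$ and its first derivatives are $\lesssim1$.

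Fix $\psi\in C_c^\infty(1,2)$ whose Laplace transform $\varphi$ satisfies $\varphi(z)=1+O(z^{M+4})$ at zero. Put $\varphi_\eps(u)=\varphi(\eps g(u))$. Obtain $G_\eps$ from $G$ by replacing each $g(u_i)$ with $g(u_i)\varphi_\eps(u_i)$, and multiplying by $(\int_J\varphi_\eps)^{14-m-n}$. Define
\[
B_\eps=\int_{J^2}\kappa(u)S(u)\varphi_\eps(u_1)\varphi_\eps(u_2)\rd u,\qquad A_\eps=B_\eps(P_0P_1)^NG_\eps,
\]
so that $A_0=A$. We have
\[
g\varphi_\eps=\frac1\eps\int e^{-\eps ag}\psi'(a)\rd a,\qquad \dot g\varphi_\eps=-\frac1\eps\,\partial_u\int e^{-\eps ag}\frac{\psi(a)}a\rd a.
\]
After moving $\partial_u$ onto $\kappa$, we see that $WB_\eps$ is the transform of an element of $L_\beta^2$ of norm $\lesssim\eps^{-2}$, with both amplitudes in $[\eps,2\eps]$. Likewise, $G_\eps$ is the transform of an element of $L^{14}_\beta$ of norm $\lesssim\eps^{-2}$. Taking tensor products gives $f$.

\emph{Step 2: reduction to a decay estimate.} Let $\sigma=|\Re t_1|+|\Re t_2|$. On $\Omega_\beta$, for all $0\le\eps\le1$,
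\begin{equation}\label{eq:trivial}
|\varphi_\eps|\lesssim1,\qquad|P_i|\le4,\qquad|G_\eps|\lesssim\omega^2,\qquad|B_\eps|\lesssim\int|\kappa S|\lesssim\varrho(t)e^{-h\sigma}.
\end{equation}
The last bound holds because $\kappa$ is supported in $[h,1-h]^2$. We claim that, on $\Omega_\beta$,
\begin{equation}\label{eq:decay}
|B_\eps(P_0P_1)^N|\lesssim\varrho(t)\,\omega^{-N/100}\qquad\text{if }\omega\ge\omega_\xi^{200}\text{ and }0\le\eps\le1.
\end{equation}
This implies the lemma. Where $\omega\le\eps^{-1/2}$, we have $|\varphi_\eps-1|\lesssim\eps^{(M+4)/2}$ by \eqref{eq:sup}, and so
\[
\omega^M|A-A_\eps|\lesssim\varrho(t)\omega^{M+2}\eps^{(M+4)/2}\le\varrho(t)\eps.
\]
Elsewhere $\omega\ge\omega_\xi^{200}$, and \eqref{eq:decay} gives $\omega^M(|A|+|A_\eps|)\lesssim\varrho(t)\omega^{-2}\le\varrho(t)\eps$.

\emph{Step 3: large $g$ or large $\Re t$.} Put $s=t_2-t_1$ and $b=v_2+t_1v_1$, so that $g(\lambda)=e^{-t_1\lambda}(v_1+b(1-e^{-s\lambda})/s)$. Define
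\[
Z=\begin{cases}|z_1|\varrho(t_1)+|z_2|\varrho(t_2),&|s|\ge1,\\ (|v_1|+|b|)\varrho(t_1),&|s|<1.\end{cases}
\]
Then $\norm g_\infty\lesssim Z$. Let $I_0=[0,h_*]$, $I_1=[1-h_*,1]$ and $Z_i=\sup_{I_i}|g|$. Evaluate $g$ at $0$ and at $\min(h_*,1/|s|)$, and use that $|1-e^{-z}|\ge|z|/4$ for $|z|\le1$. This gives $|v_1|+|b|/(1+|s|)\lesssim h_*^{-1}e^{h_*\sigma}Z_0$. Together with the same bound for $g(1-\cdot)$, it yields
\[
Z\lesssim h_*^{-1}e^{h_*\sigma}(Z_0+Z_1).
\]
For a sum of two exponentials, the Tur\'an--Nazarov inequality \cite{Nazarov} states that
\[
Z_i\le Ce^{h_*\sigma}\frac{h_*}{|E|}\sup_E|g|
\]
for every $E\subset I_i$ of positive measure $|E|$. It extends to $t_1=t_2$ by continuity. We also have $\rho_i\lesssim1/h_*$ and $|R+g|\ge\max(R/2,|g|)$ on $\Omega_\beta$. Splitting \eqref{eq:P} according to whether $|g|\le\Lambda$ gives $|P_i|\lesssim e^{h_*\sigma}\Lambda/Z_i+R/\Lambda$. Optimise over $\Lambda>0$ and use $R/h_*\lesssim\omega_\xi^2\le\omega^{1/100}$ to obtain
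\[
|P_0P_1|\lesssim\bigl(\omega^{1/100}e^{2h_*\sigma}/Z\bigr)^{1/2}.
\]
If $e^{h_*\sigma}\ge\omega^{1/100}$, then \eqref{eq:decay} follows from \eqref{eq:trivial}, because $h=Nh_*$. Otherwise, if $Z\ge\omega^{1/20}$, then $|P_0P_1|\lesssim\omega^{-1/100}$, and \eqref{eq:decay} follows again.

\emph{Step 4: cancellation.} It remains to treat $Z<\omega^{1/20}$. By \eqref{eq:trivial} we may assume that $\omega$ is large. Then $\omega$ is comparable to $|t|^2$, and
\begin{equation}\label{eq:small}
Z\lesssim|t|^{1/10},\qquad|\tau|+1/h\lesssim|t|^{1/100}.
\end{equation}
Suppose first that $|s|\ge1$. We have $sS=e^{-t_1u_1-t_2u_2}-e^{-t_2u_1-t_1u_2}$. Let $q_n=\eps^{n-1}\varphi^{(n-1)}(0)$, so that $|q_n|\lesssim2^n$, and let $e_l$ be the $l$-th unit vector. Then
\[
e^{-t_lu}\varphi_\eps(u)=\sum_{m\in\N_0^2,\ m_l\ge1}m_l\,q_{|m|}\frac{z^{m-e_l}}{m!}e^{-\ang{m,t}u}.
\]
Consequently,
\[
sB_\eps=\sum_{m,m'}(m_1m_2'-m_2m_1')\,q_{|m|}q_{|m'|}\frac{z^{m+m'-(1,1)}}{m!\,m'!}\ang{m'-m,t}\,\tilde\kappa_1(\ang{m,t})\,\tilde\kappa_2(\ang{m',t}).
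\]
Parallel pairs $m,m'$ do not contribute. For any other pair, with $n=|m|+|m'|$, Cramer's rule gives $\max(|\ang{m,t}|,|\ang{m',t}|)\ge|t|/n$.

Since $\varrho(\ang{m,t})\le\varrho(t_1)^{m_1}\varrho(t_2)^{m_2}$, the terms with a given $n$ have total size $\lesssim\varrho(t)|t|(C+CZ)^n/n!$. If $n\le|t|^{1/2}$, then \eqref{eq:gevrey} and \eqref{eq:small} supply an additional factor $\exp(-c|t|^{1/5})$. Summing over both ranges of $n$,
\[
|B_\eps|\lesssim\varrho(t)|t|\Bigl(\exp\bigl(C|t|^{1/10}-c|t|^{1/5}\bigr)+2^{-|t|^{1/2}}\Bigr),
\]
which implies \eqref{eq:decay}. This bound used only \eqref{eq:small}, and not that $\zeta\in\Omega_\beta$. If $|s|<1$, fix $v,t_1$ and apply the maximum principle to the entire function $t_2\mapsto B_\eps$ on $|t_2-t_1|\le1$. On the boundary circle, $Z$, $|t|$ and $\varrho(t)$ are comparable to their original values, so the same bound holds.
\end{proof}

\begin{proposition}[Exact solvability]\label{prop:solve}
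For every $F\in Y_{1/2}$ there is $f\in L^{d_0}_{1/4}$ such that $\hat f=WF$ on $\Omega_{1/4}$ and $f=0$ on $\{\min_ja_j\ge1\}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
Let $F\in Y_{\beta'}$ and $0<\eps_0\le1$. Approximate each atom in Lemma~\ref{lem:decomp} by Lemma~\ref{lem:approx}, with $\eps=\eps_0\omega_\xi^{-400}$, and integrate over $\xi$. The constructions are measurable in $\xi$, and the integrals converge because $M-C_1-1600=5$. We obtain $f\in L_\beta^{d_0}$, vanishing on $\{\min_ja_j\ge1\}$, and $F'\in Y_\beta$ such that $WF=\hat f+WF'$ on $\Omega_\beta$. For some $C_2\ge1$,
\[
\norm f_\beta\le C_2\Delta^{-C_1}\eps_0^{-4}\norm F_{Y_{\beta'}},\qquad\norm{F'}_{Y_\beta}\le C_2\Delta^{-C_1}\eps_0\norm F_{Y_{\beta'}}.
\]
Start from the given function $F_0\in Y_{1/2}$ and put $\beta_n=\frac14+2^{-n-2}$. At step $n\ge0$, apply the above to $F_n$ with $\beta'=\beta_n$, $\beta=\beta_{n+1}$ and $\eps_0=2^{-n}\Delta^{C_1}/C_2$. This gives $WF_n=\hat f_n+WF_{n+1}$, where
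\[
\norm{F_n}_{Y_{\beta_n}}\le2^{-n(n-1)/2}\norm{F_0}_{Y_{1/2}},\qquad\norm{f_n}_{1/4}\le C^{n+1}\norm{F_n}_{Y_{\beta_n}}.
\]
So $\sum_nf_n$ converges in $L^{d_0}_{1/4}$ and has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $\xi=0$, $k_1=k_2=k_0$ and $\eps=1$ in the construction of Lemma~\ref{lem:approx}. Define $P_i^\sharp$ by inserting the factor $e^{-g(\lambda)}$ under the integral in \eqref{eq:P}. This increases the corresponding amplitude by one. The factor is bounded on $\Omega_{1/2}$, and Step 3 above used only the modulus of the integrand. Hence \eqref{eq:decay} holds with $P_i^\sharp$ in place of $P_i$, and
\[
F=B_1(P_0^\sharp P_1^\sharp)^N\Bigl(\int_J\varphi_1\Bigr)^{14}\in Y_{1/2}.
\]
By Step 1 of that proof, $WF$ is the transform of some $f^\sharp\in L^{d_0}_{1/2}$ supported in $\{\min_ja_j\ge1\}$. As $F(0)=2h^2>0$, this transform is not identically zero near $0$.

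Let $f$ be given by Proposition~\ref{prop:solve}, and let $f_*$ be the uniform density on $([1,2]\times J)^{d-d_0}$. Let $\Phi$ be the symmetrisation of $(f^\sharp-f)\otimes f_*$ over the $d$ pairs $(a_j,\lambda_j)$. Then $\hat\Phi=0$ on $\Omega_{1/4}$. The restriction of $\Phi$ to $\{\min_ja_j\ge1\}$ has transform $WF\hat f_*\not\equiv0$, so $\Phi\ne0$.

The set $\Omega_{1/4}$ contains all $\zeta$ with real $t_1\ne t_2$ and $z_1,z_2>0$. At these points $g$ is real, so the transforms of the real and imaginary parts of $\Phi$ both vanish. Restricting a nonzero one of these parts to $\lambda_1<\dots<\lambda_d$ gives a nonzero signed measure $\nu$ on $\PP_d$. By \eqref{eq:dual} and uniqueness of Laplace transforms, $\nu^t=0$ whenever $t_1\ne t_2$. Hence $\nu^t=0$ for all $t$, and $\nu(\PP_d)=0$. Adding one to every rate multiplies $y(t)$ by $e^{-t}$ and preserves these properties. Let $\mu,\tilde\mu$ be the normalised positive and negative parts of the shifted measure.
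\end{proof}

\section{The Bayesian inverse problem}\label{sec:bayes}

Let the covariate $X$ have an unknown law $\mu_X$ whose support $\mathcal X$ is a compact subset of a Euclidean space. Fix a compact set $K\subset\PP_d$ and $L>0$. Let $\mathcal M$ be the set of maps $x\mapsto\mu_x$ from $\mathcal X$ to the laws on $K$ that are $L$-Lipschitz for the Wasserstein distance $W_1$. By the Arzel\`a--Ascoli theorem, $\mathcal M$ is compact for $\mathsf d(\mu,\tilde\mu)=\sup_xW_1(\mu_x,\tilde\mu_x)$.

Given $X=x$, an individual has an unobserved parameter $p$ with law $\mu^0_x$, where $\mu^0\in\mathcal M$. We consider two observation models:
\begin{align}
Y&=(\log y(T_l,p))_{l=1}^3+\eps,&&U=T\in(0,\infty)^3,\label{eq:A}\\
Y&=\log\textstyle\sum_{l=1}^3D_l\,y(T_l,p)+\eps,&&U=(T,D)\in(0,\infty)^6.\label{eq:B}
\end{align}
Model \eqref{eq:A} describes three samples after one dose. By linearity of the ODE, \eqref{eq:B} describes one sample, taken $T_l$ time units after a dose of size $D_l$ for $l=1,2,3$. In both models, the design $U$ has a Lebesgue density with compact support in the open orthant, and $\eps\sim\mathcal N(0,\varsigma^2I)$ with known $\varsigma>0$. The variables $U$, $\eps$ and $(X,p)$ are independent. The data $\mathcal D_n$ consist of $n$ independent copies of $(X,U,Y)$.

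\begin{theorem}[Posterior consistency]\label{thm:post}
Suppose that $\mu_x^0$ is non-resonant for $\mu_X$-almost every $x$. Let $\Pi$ be a prior on $\mathcal M$ whose support contains $\mu^0$. In either model, for every $r>0$ there is $c>0$ such that, almost surely,
\[
\Pi\bigl(\mathsf d(\mu,\mu^0)\ge r\mid\mathcal D_n\bigr)\le e^{-cn}\qquad\text{for all large }n.
\]
Moreover, every sequence of maximum likelihood estimators over $\mathcal M$ converges to $\mu^0$ almost surely.
\end{theorem}

It follows that the CPM $x\mapsto\int\phi\rd\mu_x^0$ is recovered uniformly on $\mathcal X$, for every continuous function $\phi$ of the parameters. Without covariates, $\Pi$ may be any Dirichlet process whose base measure has support $K$. The proof combines Theorem~\ref{thm:three} with the classical arguments of \cite{KW,Schwartz}.

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Let $\ell_\mu$ be the log-likelihood ratio of $\mu$ to $\mu^0$ for one individual. The noise-free response is bounded and continuous in $(U,p)$. Hence $\ell_\mu$ is continuous in $\mu$, and $|\ell_\mu|\le C(1+|Y|)$. By the uniform law of large numbers, its empirical mean converges almost surely, uniformly on $\mathcal M$, to $-\mathrm{KL}(\mu)$. The Kullback--Leibler divergence $\mathrm{KL}$ is continuous and nonnegative.

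Suppose that $\mathrm{KL}(\mu)=0$. Gaussian convolution is injective. So for $\mu_X$-almost every $x$, the noise-free response has the same law under $\mu_x$ and $\mu_x^0$, for all designs in a set of positive Lebesgue measure. In model \eqref{eq:A}, the three-time marginals thus agree for $T$ in a set of positive measure. In model \eqref{eq:B}, for $T$ in a set of positive measure, their Laplace transforms agree at all $D$ in a set of positive measure. By analyticity these marginals agree as well. Theorem~\ref{thm:three}(ii) gives $\mu_x=\mu_x^0$ for almost every $x$, and continuity gives $\mu=\mu^0$.

By compactness, $\mathrm{KL}\ge5c$ on $\{\mathsf d(\mu,\mu^0)\ge r\}$ for some $c>0$. For large $n$, the likelihood ratio of $\mathcal D_n$ is at most $e^{-4cn}$ on this set. It is at least $e^{-2cn}$ on $\{\mathrm{KL}<c\}$, which has positive prior mass. Both claims follow.
\end{proof}

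\section{Application to mammillary models}\label{sec:app}

We return to \eqref{eq:ode}. Relabelling the peripheral compartments does not change $y$. We therefore assume that the ratios $k_j=Q_j/V_j$ are distinct and ordered as $k_2<\dots<k_d$. The following fact is standard.

\begin{proposition}\label{prop:mam}
The map from such parameters $(CL,V_1,Q_2,V_2,\dots,Q_d,V_d)$ to the coefficients $p$ in \eqref{eq:y} is a diffeomorphism onto $\PP_d$, and $\sum_ja_j=1/V_1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mam}]
The reciprocal of the Laplace transform of $s_1$ is
\[
V_1z+CL+\sum_{j=2}^d\frac{Q_jz}{z+k_j}.
\]
This function has positive derivative between its real poles and is positive at zero. So it has $d$ simple negative zeros $-\lambda_j$, at which its reciprocal has positive residues $a_j$. Conversely, for $p\in\PP_d$, the function $\sum_ja_j/(z+\lambda_j)$ has $d-1$ simple negative zeros, with negative derivative at each. Its reciprocal thus has the displayed form, with $Q_j>0$, $1/V_1=\sum_ja_j$ and $1/CL=\sum_ja_j/\lambda_j$. Both maps are smooth because the zeros are simple.
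\end{proof}

Consequently, every law of the physiological parameters that has a density, and under which $1/V_1$ has finite moments, is admissible. This includes the nondegenerate log-normal laws and their finite mixtures, after ordering the peripheral compartments. By Theorem~\ref{thm:three}, three randomly timed samples distinguish such a law from every other law with a density, even one with a different number of compartments. By Theorem~\ref{thm:two}, two samples do not identify all such laws when $d\ge d_0$.

For the two-compartment model considered in \cite{Lie}, non-resonance is automatic. Theorem~\ref{thm:post} then applies to every $\mu^0\in\mathcal M$, including deterministic Lipschitz CPMs and laws with discrete subpopulations.

\section{Conclusion}\label{sec:concl}

For admissible laws of positive exponential sums, the number of samples needed from each individual does not grow with the size of the model. Three randomly timed samples always suffice, and three are necessary for large models. For compactly supported non-resonant laws, one sample after three randomised doses also gives consistent inference.

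The identification is qualitative. It uses analytic continuation, and we prove no contraction rate or bound on the number of individuals required. The constant $d_0$ is large and has not been optimised. For $2\le d<d_0$, our results show only that the least sufficient number of samples is two or three. The laws in Theorem~\ref{thm:two} need not have bounded amplitudes, so that theorem does not settle the two-sample problem on compact parameter sets. Finally, oral absorption leads to amplitudes of both signs and is not covered.

\appendix
\section{Auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
For fixed $q$, as $n\to\infty$,
\[
\frac{c_\pi(q)c_\pi(n-q)}{c_\pi(n)}\to\frac{(qR)!}{R^{qR}}\,v_\pi(q),\qquad v_\pi(q)=\prod_j\frac{r_j^{qr_j}}{(qr_j)!}.
\]
We show that the sequences $v_\pi$ are linearly independent, by the usual argument for hypergeometric terms \cite{PWZ}. Note that
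\[
\frac{v_\pi(q+1)}{v_\pi(q)}=\prod_j\prod_{i=1}^{r_j}\frac1{q+i/r_j}.
\]
Suppose that $\sum_{\pi\in S}\rho_\pi(q)v_\pi(q)=0$ for all large $q$, where the $\rho_\pi$ are nonzero rational functions and $S$ is nonempty and of minimal size. Then $S$ has at least two elements. Consider the rational functions
\[
\theta_\pi(q)=\frac{\rho_\pi(q+1)v_\pi(q+1)}{\rho_\pi(q)v_\pi(q)}.
\]
For $\pi_0\in S$, the relation $\sum_{\pi\in S}(\theta_\pi-\theta_{\pi_0})\rho_\pi v_\pi=0$ is shorter, so all $\theta_\pi$ coincide. For $m\in\N$, the number of poles minus the number of zeros of $\theta_\pi$ in $-1/m+\Z$ equals $\#\{j:m\mid r_j\}$, because the contributions of $\rho_\pi$ cancel. These counts determine $\pi$, which is a contradiction.

There are therefore integers $q_1,\dots,q_k\ge1$, one for each partition, such that $(v_\pi(q_i))_{i,\pi}$ is invertible. Then $(c_\pi(q_i)c_\pi(n-q_i))_{i,\pi}$ is invertible for all large $n$. Take all large $n\equiv1$ modulo $q_1\cdots q_k$.
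\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obstr}]
Suppose that a nonzero real differential operator with constant coefficients annihilates $\exp(-\sum_{l=1}^kz_ly(t_l))$ for all $z$ and $t$. Apply its adjoint to a nonzero real test function. The result is nonzero, by the Fourier transform, and all its $k$-time marginals vanish. Its normalised positive and negative parts are the required laws.

For $k=1$, use the coordinates $b_j=\log a_j$ and $\lambda_j$. Since $y(t)$ is a function of $b-t\lambda$, John's operator $\partial_{b_1}\partial_{\lambda_2}-\partial_{b_2}\partial_{\lambda_1}$ \cite{John} has this property.

For the second claim, fix $\lambda=(1,\dots,d)$ and use the coordinates $a_j$. The exponent is $-\sum_ja_jg_j$, where $g_j=\sum_lz_le^{-jt_l}$. The Hankel matrix $(g_{i+j+1})_{i,j=0}^k$ has rank at most $k$. Hence $\det(\partial_{a_{i+j+1}})_{i,j=0}^k$ has this property.
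\end{proof}

\end{document}
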